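\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mA}{{\bf A}}
\newcommand{\mF}{{\bf F}}
\newcommand{\mG}{{\bf G}}
\newcommand{\mH}{{\bf H}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mM}{{\bf M}}
\newcommand{\mN}{{\bf N}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Posterior Cram\'er-Rao Bounds for Filtering with Finitely Correlated Noise Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

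\begin{document}
\maketitle

\begin{abstract}
Wang and Shen gave an approximate recursion for the posterior Cram\'er-Rao bound (PCRB) under finitely correlated noise. We prove limits on any improvement of it. They hold for a stable scalar linear Gaussian state observed in additive noise, where the noise is a finite moving average of Gaussian inputs with independent hidden modes and rational parameters. With four-dimensional one-step correlated noise, or two-dimensional eight-step correlated noise, it is undecidable whether the PCRB is at least $1-\varepsilon$ at all times or the optimal steady-state error is at most $\varepsilon$. So no algorithmic steady-state lower bound of any type stays within a constant factor of the PCRB on these models. Unless P\,=\,NP, the PCRB at time $k$ cannot be approximated within a factor $2^k$ in polynomial time. With scalar measurements the optimal steady-state error is always computable. Yet there is one scalar noise, with uniformly bounded Fisher information, whose steady-state PCRB is an uncomputable number.
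\end{abstract}

\noindent{\bf keywords:} Nonlinear filtering; correlated noises; posterior Cram\'er-Rao bounds; Gaussian mixtures; undecidability; sensor selection

\section{Introduction}\label{sec:intro}

Sensor errors in tracking and navigation are often correlated over a few sampling periods and contaminated by outliers. Moving averages are a standard model for the first effect and Gaussian mixtures for the second \cite{BLK}. Under such noise the optimal filter is in general nonlinear, even for a linear system. A designer then relies on a lower bound on the mean-square error, for instance to decide how many sensors a specification requires.

The usual choice is the posterior Cram\'er-Rao bound (PCRB) of Van Trees \cite{VT}. Alternatives include the Weiss-Weinstein family \cite{WW} and bounds tailored to Gaussian mixtures \cite{PL}. For white noise, Tichavsk\'y, Muravchik and Nehorai \cite{TMN} found an exact recursion for the PCRB, whose terms can be estimated by simulation \cite{THGF}. Wang and Shen \cite{WS} extended the recursion to nonlinear, non-Gaussian systems with finitely correlated noise, and used it to count sensors. Their formula is approximate, because it truncates the conditional densities after finitely many lags. It is natural to ask whether a better formula could be exact, or at least accurate within a guaranteed factor.

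The closest negative results that we know are those of Boche, Pohl and Poor. They showed that the optimal linear prediction error can be uncomputable for a computable spectral density \cite{BPP1}, and that computing it is $\#\mathrm P_1$-complete for strictly positive polynomial-time spectra \cite{BPP2}. There the spectrum is specified by a program. Such constructions do not reach the setting of \cite{WS}, in which the noise spectrum is a trigonometric polynomial. For finite data, Tsitsiklis and Blondel \cite{TB} proved that Lyapunov exponents of random matrix products cannot be approximated. Hardness results for Kalman filter sensor selection \cite{YWRS} come from the choice of a subset of sensors, and not from evaluating a given sensor.

This paper answers the question in the negative for finitely correlated Gaussian-mixture noise specified by finitely many rational numbers. With two or more measurement components, no algorithm approximates the steady-state PCRB or the optimal steady-state error within any constant factor. At a finite horizon, approximating the PCRB is NP-hard for four-dimensional one-step correlated noise. With one measurement component the optimal steady-state error is computable, but its Cram\'er-Rao bound need not be.

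We use Paterson's matrix encoding of Post's correspondence problem \cite{Pat}, which also underlies \cite{TB}, and Specker's idea of summing weights over the halting set \cite{Sp}. The work lies in making a noise of finite memory carry out arbitrarily long matrix products, and in showing that the outcome matters although the modes that select the matrices are hidden. Section \ref{sec:pre} defines the models, Section \ref{sec:main} states the results, and Section \ref{sec:ex} constructs the noises. Section \ref{sec:con} concludes, and the Appendix contains the proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}

Consider the stationary system
\begin{equation}\label{eq:sys}
x_{k+1}=ax_k+w_k,\qquad z_k=\mH x_k+v_k .
\end{equation}
The state is scalar, $a$ is rational with $|a|<1$, and $\mH\in\mathbb Q^n$. The $w_k$ are independent $N(0,1)$ variables, independent of $\{v_k\}$. The measurement noise is a \emph{mixture moving average of order $l$},
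\begin{equation}\label{eq:mma}
v_k=\mu(s_{k-l},\dots,s_k)+\sum_{j=0}^{l}\mG_j(s_{k-l},\dots,s_k)\,e_{k-j}.
\end{equation}
The \emph{modes} $s_k$ are i.i.d.\ on a finite set, have positive rational probabilities, and are not observed. The \emph{inputs} $e_k$ are i.i.d.\ standard Gaussian vectors, independent of the modes. The tables $\mu$ and $\mG_j$ are rational. After shifting the time index of $(s_k,e_k)$, we may let $v_k$ depend on any window of $l+1$ consecutive times.

The families $\{v_j\}_{j\le k}$ and $\{v_j\}_{j>k+l}$ are independent. In particular, the noise is at most $l$-step correlated in the sense of \cite{WS}. We call it \emph{regular} if every finite block of it has a nonsingular covariance given the modes. Its finite-dimensional densities are then finite mixtures of nonsingular Gaussians, so they are positive and analytic, with finite Fisher information. A \emph{model} is the finite list of data in (\ref{eq:sys})--(\ref{eq:mma}), with regular noise.

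\subsection{Posterior Cram\'er-Rao Bounds}

Let $q_k$ be the density of $(v_0,\dots,v_k)$. For $u=(u_0,\dots,u_k)^T$ define the score
\[
S_k[u]=-\frac{d}{dt}\ln q_k(v_0+tu_0\mH,\dots,v_k+tu_k\mH)\Big|_{t=0},
\]
and the Fisher matrix $\mF_k$ by $u^T\mF_ku=E\,S_k[u]^2$. If $\Gamma_k$ is the covariance of $(x_0,\dots,x_k)$, the information matrix of this trajectory is $\Gamma_k^{-1}+\mF_k$. The information for $x_k$ used in \cite{TMN,WS} is its Schur complement,
\begin{equation}\label{eq:J}
J_k=\min_{u:\,u_k=1}u^T(\Gamma_k^{-1}+\mF_k)u .
\end{equation}
The PCRB is $P_k=1/J_k$, and the Van Trees inequality reads
\[
P_k\le\cE_k\triangleq E\big(x_k-E[x_k|z_0,\dots,z_k]\big)^2 .
\]
Taking $u=(0,\dots,0,1)^T$ in (\ref{eq:J}) gives
\begin{equation}\label{eq:Jup}
J_k\le 1+(\mF_k)_{kk}.
\end{equation}
Both $\cE_k$ and $P_k$ are nonincreasing, by stationarity and Lemma \ref{lem:score}(iii). Their limits $\cE_\infty$ and $P_\infty$ are the steady-state values.

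A real number is \emph{computable} if an algorithm approximates it to any requested accuracy. For finite $k$, both $P_k$ and $\cE_k$ are computable from $k$ and the model. Indeed, they are obtained from integrals of explicit smooth functions, which Jensen's inequality bounds by explicit sums of polynomials times Gaussian densities. These sums have exponentially many terms.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Matrix norms are operator norms.

\section{Main results}\label{sec:main}

Throughout, the rational number $a\in(-1,1)$ is arbitrary and fixed.

\begin{theorem}\label{thm:gap}
Let $0<\varepsilon<1/2$, and let $(n,l)$ be $(4,1)$ or $(2,8)$. No algorithm decides which of the following holds for a given model, even when one of them is guaranteed to hold:
\begin{enumerate}
\item[(A)] $P_k\ge1-\varepsilon$ for all $k$;
\item[(B)] $\cE_\infty\le\varepsilon$.
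\end{enumerate}
For $(n,l)=(4,1)$ this remains true for linear moving averages $v_k=\mA_0\xi_k+\mA_1\xi_{k-1}$. Here $\mA_0,\mA_1$ are fixed, and the $\xi_k$ are i.i.d.\ finite mixtures of centered, possibly singular, Gaussians, with one component of weight at least $1-\varepsilon$.
\end{theorem}

The proof is in Section \ref{pf:gap}. Since $P_\infty\le\cE_\infty$, neither quantity can be approximated within a constant factor. Alternative (B) concerns the true error, so the theorem also restricts bounds that are not of Cram\'er-Rao type.

\begin{corollary}\label{cor:any}
Suppose that an algorithm, given a model with $(n,l)=(4,1)$, prints a finite or infinite list of rational lower bounds on $\cE_\infty$. Then for every $0<\varepsilon<1/2$ there is such a model for which $P_k\ge1-\varepsilon$ for all $k$, but every printed bound is at most $\varepsilon$.
\end{corollary}

\begin{corollary}\label{cor:sens}
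Fix $0<\varepsilon<1/2$ and an integer $\nu\ge1$. Consider identical sensors with $(n,l)=(4,1)$ and mutually independent noises. It is undecidable whether one sensor achieves $\cE_\infty\le\varepsilon$ or $\nu$ sensors leave $P_k\ge1-\varepsilon$ for all $k$, even when one of these is guaranteed.
\end{corollary}

Both corollaries are proved in Section \ref{pf:cor}. The next result concerns a finite horizon.

\begin{theorem}\label{thm:np}
Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $k$ and the size of the model distinguishes $P_k\ge1/2$ from $P_k\le4^{-k-1}$ for models with $(n,l)=(4,1)$.
\end{theorem}

The proof is in Section \ref{pf:np}. Thus, unless $\mathrm P=\mathrm{NP}$, no recursion with polynomial work per step is always correct within a factor $2^k$.

The measurement dimension $n=2$ in Theorem \ref{thm:gap} is the smallest possible.

\begin{proposition}\label{prop:scalar}
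One algorithm computes $\cE_\infty$ to any requested accuracy for all models with $n=1$, of every order $l$.
\end{proposition}

The proof is in Section \ref{pf:scalar}. The corresponding statement for the PCRB fails, even for a single model.

\begin{theorem}\label{thm:unc}
There are a regular scalar mixture moving average of order $13$ and a constant $K$, neither depending on $a$, such that for $z_k=x_k+v_k$:
\begin{enumerate}
\item[(i)] $\mF_k\le K\mI$ for all $k$, so that $P_\infty\ge1/(1+K)$;
\item[(ii)] $P_\infty$ is Turing equivalent to the halting problem. In particular, it is not a computable number.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:unc}.

\begin{remark}
For every model, $P_\infty$ is the limit of a computable monotone sequence, so it can be computed with an oracle for the halting problem. Theorem \ref{thm:unc} therefore attains the greatest possible degree of difficulty. For white noise, by contrast, the recursion of \cite{TMN} gives $P_\infty$ as a root of a quadratic equation with computable coefficients.
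\end{remark}

\begin{remark}
These are worst-case statements. The noises are artificial, and in Theorems \ref{thm:gap} and \ref{thm:np} the number of modes and the sizes of the coefficients are part of the input. We make no claim about the accuracy of the recursion of \cite{WS} in the two tracking examples studied there.
\end{remark}

\section{Examples}\label{sec:ex}

The first two examples encode the modified Post correspondence problem. An instance consists of pairs $(\phi_\alpha,\psi_\alpha)$, $0\le\alpha\le q$, of words over $\{1,2\}$. A \emph{solution} is a possibly empty word $\omega=\alpha_1\cdots\alpha_m$ over $\{1,\dots,q\}$ with
\[
\phi_0\phi_{\alpha_1}\cdots\phi_{\alpha_m}=\psi_0\psi_{\alpha_1}\cdots\psi_{\alpha_m}.
\]
The existence of a solution is undecidable, even when $\phi_0$ and $\psi_0$ are distinct and nonempty \cite{HU}.

Let $\val$ be the value of a word in base $3$, which is injective on words over $\{1,2\}$. Following \cite{Pat}, put, for $1\le\alpha\le q$,
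\[
\mN_\alpha=\begin{pmatrix}1&0&0\\ \val\phi_\alpha&3^{|\phi_\alpha|}&0\\ \val\psi_\alpha&0&3^{|\psi_\alpha|}\end{pmatrix},\qquad
b=\begin{pmatrix}1\\ \val\phi_0\\ \val\psi_0\end{pmatrix},\qquad
c=\begin{pmatrix}0\\1\\-1\end{pmatrix}.
\]
Let $\mN_0=bc^T$ and $\mN_\omega=\mN_{\alpha_m}\cdots\mN_{\alpha_1}$. The entries of $\mN_\omega b$ are $1$ and the values of the two concatenated words. Hence the integer $c^T\mN_\omega b$ vanishes exactly when $\omega$ is a solution.

Let $G$ be an integer bounding $|b|+1$ and the norms of $\mN_0,\dots,\mN_q$. Both examples have rational parameters
\begin{equation}\label{eq:par}
0<\delta\le1,\qquad C=3G/\delta^2,\qquad 0<p\le 1/(6qG^2).
\end{equation}
Their noise has the form
\begin{equation}\label{eq:form}
v_k=\begin{pmatrix}y_k\\ o_k\end{pmatrix},\qquad y_k=e_k-\beta_{k-1},\qquad o_k=\beta_k^{(1)}+\delta e_k'.
\end{equation}
Here $(e_k,e_k')$ is the Gaussian input, $e_k'$ is scalar, and the superscript $(1)$ denotes the first coordinate. Given the modes, $\beta_k$ is a linear function of $e_k,e_{k-1},\dots$. We take $\mH=(0,\dots,0,1)^T$, so the sensor reports $y_k$ and $x_k+o_k$. Each coordinate in the list $y_0,o_0,y_1,o_1,\dots$ contains an input absent from the earlier ones, so the noise is regular.

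\subsection{Example 1}

The modes are $0,\dots,q$, and each nonzero mode has probability $p$. Let $e_k\in\mathbb R^3$ and
\[
\beta_k=C\,\mN_{s_k}e_k .
\]
Then $(n,l)=(4,1)$, and $v_k$ is a linear moving average of $\xi_k=(e_k,\beta_k,e'_k)$.

To cancel the noise $o_k$, a filter must know $\beta_k^{(1)}$. If there is no solution, the recursion $e_{k+1}=y_{k+1}+C\mN_{s_k}e_k$ amplifies an initial error forever. If $\omega$ is a solution, the modes eventually spell $0\omega0$, which erases that error. This is an extreme case of the known advantage of nonlinear prediction for non-Gaussian, non-minimum-phase moving averages \cite{Ros}.

\subsection{Example 2}

We now send the coordinates of a vector one at a time. Given an alphabet $\Sigma$ and a length $r$, take as modes a blank and the pairs $(\alpha,i)$ with $\alpha\in\Sigma$ and $1\le i\le r$. Each nonblank mode has probability $p$. A \emph{frame} with letter $\alpha$ consists of $r$ consecutive times with modes $(\alpha,1),\dots,(\alpha,r)$. Distinct frames are disjoint. A \emph{run} is a maximal string of adjacent frames, and its letters form its \emph{word}. Almost surely all runs are finite.

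Take $\Sigma=\{1,\dots,q\}$ and $r=3$, and assume that $\phi_0,\psi_0$ are distinct and nonempty. Let $e_k$ be scalar, and write $\tilde e_k=C^{-k}e_k$. If $k=t+i$ lies in a frame $\{t+1,t+2,t+3\}$ with letter $\alpha$, let $C^{-k}\beta_{k-1}$ be the $i$-th entry of
\[
\begin{cases}
\mN_\alpha b\,\tilde e_t&\text{if the frame is the first of its run},\\
\mN_\alpha(\tilde e_{t-2},\tilde e_{t-1},\tilde e_t)^T&\text{otherwise}.
\end{cases}
\]
If $k$ lies in no frame, let
\[
C^{-k}\beta_{k-1}=\begin{cases}
\tilde e_{k-2}-\tilde e_{k-1}&\text{if a run ends at time }k-1,\\
\tilde e_{k-1}&\text{otherwise}.
\end{cases}
\]
The powers of $C$ that multiply the $e_j$ depend only on lags, so the rule is time invariant. The noise $v_k$ in (\ref{eq:form}) depends on the times $k-5,\dots,k+3$. Thus $(n,l)=(2,8)$.

\subsection{Example 3}

Let $\cK$ be the set of $i\ge1$ such that the $i$-th Turing machine halts on the empty tape, and let $t_i$ be its halting time. Lemma \ref{lem:series} provides a finite alphabet $\Sigma$, distinct nonempty words $\omega_i$ of lengths $m_i$ for $i\in\cK$, and a rational $\kappa\in(0,1)$, with the following properties.
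\begin{enumerate}
\item[(W1)] $m_i\ge t_i$. If $m_i$ exceeds a certain constant, then every $j\in\cK\setminus\{i\}$ has $m_j\le m_i/4$ or $m_j\ge4m_i$.
\item[(W2)] For every rational $\tau\in(0,\kappa/2]$ there are rational $5\times5$ matrices $\mM_\alpha$, $\alpha\in\Sigma$, of norm at most $1/2$, and vectors $b,c\in\mathbb Q^5$, such that $f(\alpha_1\cdots\alpha_m)=c^T\mM_{\alpha_m}\cdots\mM_{\alpha_1}b$ satisfies
\[
f(\omega_i)=2^i\tau^{m_i},\qquad |f(\omega)|\ge\kappa^{|\omega|}\ \text{ for all other nonempty }\omega .
\]
\end{enumerate}
Let $p>0$ be the square of a rational, with $p\le\min\{2^{-8},\kappa/2,1/(10|\Sigma|)\}$, and take $\tau=p^{5/2}$. Use frames of length $5$ over $\Sigma$, and add two modes $+$ and $-$, each of probability $p$. An \emph{exit} is a time that immediately follows a run and has mode $+$ or $-$. Identify the modes with distinct integers and set
\[
v_k=\Lambda s_k+g_k,
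\]
where $\Lambda$ is a large integer fixed in Section \ref{pf:unc}.

The term $g_k$ is built from two scalar inputs $e_k,\theta_k$ per time. Consider a run with frames $I_1,\dots,I_m$ and word $\omega=\alpha_1\cdots\alpha_m$, and let $\theta$ be the value of $\theta_k$ at its first time. Put
\[
g_{I_1}=e_{I_1}-\mM_{\alpha_1}b\,\theta,\qquad g_{I_j}=e_{I_j}-\mM_{\alpha_j}e_{I_{j-1}}\quad(2\le j\le m).
\]
If the run has an exit $t$ with mode $\pm$, put $g_t=\pm c^Te_{I_m}$. At all times outside runs and exits, put $g_k=e_k$. Then $v_k$ depends on the times $k-9,\dots,k+4$, so $l=13$. At an exit, telescoping gives
\begin{equation}\label{eq:res}
g_t\mp\sum_{j=1}^m c^T\mM_{\alpha_m}\cdots\mM_{\alpha_{j+1}}\,g_{I_j}=\pm f(\omega)\,\theta .
\end{equation}
The word $\omega$ thus creates a ridge in the density, with mass of order $p^{5m}$ and width $|f(\omega)|$. Its contribution to the Fisher information should be of order $p^{5m}/f(\omega)^2$. For $\omega_i$ this equals $4^{-i}$, however long machine $i$ runs.

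\section{Conclusions}\label{sec:con}

A finite correlation length does not make the PCRB tractable. For Gaussian-mixture moving averages, no general efficient recursion approximates it within a guaranteed constant factor unless $\mathrm P=\mathrm{NP}$, and its steady-state value can be uncomputable. With at least two measurement components, no other algorithmic steady-state bound avoids an unbounded loss. Accuracy guarantees for recursions such as that of \cite{WS} therefore need further hypotheses on the noise. We have not tried to minimize the orders $8$ and $13$, and we do not know whether Theorem \ref{thm:unc} holds for scalar noise with $l=1$.

\section{Appendix}

Stack $v_0,\dots,v_k$ into a vector $V$, and $u_0\mH,\dots,u_k\mH$ into $U$. Given all the modes, $V$ equals its conditional mean plus $\mG e$, where $e$ lists the inputs. Let $S=S_k[u]$, and let $S^\circ=U^T(\mG\mG^T)^{-1}\mG e$ be the score of this conditional Gaussian law. The following facts are standard.

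\begin{lemma}\label{lem:score}
\begin{enumerate}
\item[(i)] $S=E[S^\circ|V]$. If an increment $d\neq0$ of the inputs satisfies $\mG d=U$, then $E[(S^\circ)^2|\mathrm{modes}]\le|d|^2$, and every linear form $\lambda^TV$ has conditional standard deviation at least $|\lambda^TU|/|d|$.
\item[(ii)] If $\lambda^TU=1$, the density of $\lambda^TV$ is bounded by $\|S\|_2/2$.
\item[(iii)] Let $u$ attain the minimum in (\ref{eq:J}), and let $L\le k$. Let $S'$ be the score of the last $L+1$ noise samples in the direction of the last $L+1$ entries $u'$ of $u$. Then $J_k-J_L\ge\|S-S'\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among functions of $V$, the score is characterized by $E[S\varphi(V)]=E[U^T\nabla\varphi(V)]$ for all smooth bounded $\varphi$ with bounded gradient. Since $S^\circ$ satisfies the same identity, $S=E[S^\circ|V]$. The rest of (i) holds because $\mG^T(\mG\mG^T)^{-1}\mG$ is an orthogonal projection and $\lambda^TU=(\mG^T\lambda)^Td$.

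If $r$ is the density of $\lambda^TV$, the identity gives $E[S|\lambda^TV]=-(r'/r)(\lambda^TV)$. Hence $2\sup r\le\int|r'|\le\|S\|_2$, which is (ii).

In the same way, $S'$ is the conditional expectation of $S$ given the last $L+1$ samples. So $\|S\|_2^2=\|S'\|_2^2+\|S-S'\|_2^2$. By Schur complementation and stationarity, $u^T\Gamma_k^{-1}u\ge u'^T\Gamma_L^{-1}u'$. Adding these relations and using (\ref{eq:J}) for $J_L$ gives (iii).
\end{proof}

The next lemma uses the classical description of computations by a regular language and an equality of words; see, e.g., \cite{ER}.

\begin{lemma}\label{lem:series}
There exist $\Sigma$, $(\omega_i)_{i\in\cK}$ and $\kappa$ satisfying (W1) and (W2).
\end{lemma}

\begin{proof}
For $i\in\cK$ let $n_i=2^i3^{t_i}$ and $L_i=2^{n_i!}$. Fix a deterministic machine with one semi-infinite tape that, on input $1^i$, simulates machine $i$. If the simulation ends, it writes $L_i$ symbols and halts, in total time polynomial in $L_i$. Write a configuration as the used part of the tape, with the state inserted at the head and a terminator $\#$ appended. A successor configuration has the same length or is one symbol longer.

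For strings $X,Y$, let $[X,Y]$ be the word of pairs formed by writing $X$ above $Y$ and padding the shorter on the right with a new symbol $\diamond$. Consider all words
\[
[\emptyset,X_0]\,[X_0',X_1]\cdots[X'_{r-1},X_r]\,[X_r',\emptyset]\,(\diamond,\diamond)
\]
in which $X_0$ is the initial configuration for some input $1^i$, each $X_{j+1}$ is the successor of $X_j'$, and $X_r'$ is halting. A step changes a configuration only near the head, so this language is regular. Because of the final letter, it has a deterministic automaton with a single accepting state.

After $\diamond$ is deleted, the two tracks of such a word agree exactly when $X_j'=X_j$ for all $j$. There is therefore exactly one accepted word with equal tracks for each $i\in\cK$, and there are no others. This word contains the letter $(\diamond,1)$ exactly $i$ times. Let $\Sigma$ be the set of transitions of the automaton, and let $\omega_i$ be the accepting path of this word.

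We have $t_i\le L_i\le m_i\le L_i^D$ for a constant $D$. The $n_i$ are distinct. If $n_j>n_i$ and $n_j\ge D+2$, then $m_j\ge L_j\ge L_i^{n_j}\ge4m_i$. This proves (W1).

For (W2), number the states from $1$, and let $Q$ be twice their number. Read an arbitrary word $\omega=\alpha_1\cdots\alpha_m\in\Sigma^m$ with four registers $(1,r_1,r_2,r_3)$. The registers $r_1,r_2$ hold the values of the two tracks, with $\diamond$ deleted, in an integer base in which all symbols are distinct nonzero digits. The register $r_3$ starts at minus the initial state. A transition from state $j$ to state $j'$ replaces it by $(r_3+j)/Q-j'$. All updates are linear in the four registers.

If $j_*$ is the accepting state, then at the end
\[
(r_3+j_*)/Q=\sum_{j=1}^{m+1}\gamma_jQ^{\,j-m-2},
\]
where $\gamma_j$ is the source of $\alpha_j$ minus the target of $\alpha_{j-1}$. Here the target of $\alpha_0$ means the initial state, and the source of $\alpha_{m+1}$ means $j_*$. Since $|\gamma_j|<Q/2$, the sum has modulus less than $1$, and it vanishes exactly when $\omega$ is an accepting path. Thus
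\[
\Delta(\omega)=r_1-r_2+(r_3+j_*)/Q
\]
is an integer multiple of $Q^{-m-1}$ that vanishes exactly on the words $\omega_i$.

Multiply the update matrices by a rational $\lambda\in(0,1)$ that makes their norms at most $1/2$, and put $\kappa=\lambda/(2Q^2)$. Add a fifth register, starting at $1$, which is multiplied by $2\tau$ on transitions labeled $(\diamond,1)$ and by $\tau$ on the others. This realizes $f(\omega)=\lambda^m\Delta(\omega)+2^{\iota}\tau^m$, where $\iota$ counts the transitions of the first kind. So $f(\omega_i)=2^i\tau^{m_i}$. For every other nonempty word, $|f(\omega)|\ge(2\kappa)^m-\kappa^m\ge\kappa^m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}\label{pf:gap}

We treat Examples 1 and 2 together.

\medskip\noindent\emph{Step 1. If there is no solution, then}
\begin{equation}\label{eq:no}
(\mF_k)_{kk}\le\delta^2 .
\end{equation}
\emph{In Example 1 it suffices that there is no solution of length at most $k$.}

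We construct a sequence $d_j$, depending on the modes and zero for all sufficiently negative $j$, with two properties. First, substituting $d$ for $e$ gives $\beta_j=d_{j+1}$ for $-1\le j\le k$. Second, $t=d_{k+1}^{(1)}$ is nonzero, and for $j\le k$
\begin{equation}\label{eq:null}
|d_j|\le C^{\,j-k-1}G^{\rho_j+1}|t|,
\end{equation}
where the random integers $\rho_j\ge0$ satisfy $\Pr(\rho_j\ge r)\le(3qp)^r$.

In Example 1, put $d_j=0$ for $j<-1$, $d_{-1}=b_*$, and $d_{j+1}=C\mN_{s_j}d_j$ for $j\ge-1$. Choose $b_*\in\{b,\,b+(0,1,0)^T\}$ so that $c^T\mN_\omega b_*\ne0$, where $\omega$ is the initial string of nonzero modes in $s_{-1},\dots,s_k$. This is possible because the two candidate values differ by a power of $3$.

Now let $\omega$ be the maximal string of nonzero modes at the end of $s_{-1},\dots,s_{j-1}$, and let $\rho_j=|\omega|$. Then $d_j=d_j^{(1)}\mN_\omega b$, with $b_*$ in place of $b$ if no zero mode has yet occurred. A nonzero mode multiplies the first coordinate by $C$. A zero mode multiplies it by $C$ times the integer $c^T\mN_\omega b$ (or $c^T\mN_\omega b_*$). This integer is nonzero, since a word between two zeros of $s_{-1},\dots,s_k$ has length at most $k$. This gives (\ref{eq:null}).

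In Example 2, let $j_0$ be the last negative time in no frame. Put $d_j=0$ for $j<j_0$ and $d_{j_0}=C^{j_0}$, and define the later terms by $d_{j+1}=\beta_j$ with $d$ in place of $e$. For $j\ge j_0$, the number $C^{-j}d_j$ is a product of two factors. The first is the product of the nonzero integers $c^T\mN_\omega b$ over the runs lying strictly between $j_0$ and $j$, so its modulus is nondecreasing in $j$. The second is $1$ outside frames. Inside a frame it is an entry of $\mN_\omega b$, where $\omega$ is the word of the current run up to and including that frame. Put $\rho_j=|\omega|$ inside frames and $\rho_j=0$ otherwise. The second factor lies in $[1,G^{\rho_j+1}]$, which gives (\ref{eq:null}).

In both examples, $\rho_j\ge r$ forces $r$ specified modes to be nonzero or nonblank. This gives the tail bound, and (\ref{eq:par}) then yields $E\,G^{2\rho_j}\le2$.

Increase $e_j$ by $d_j/t$ for $j\le k$, and $e_j'$ by $-d_{j+1}^{(1)}/(\delta t)$ for $0\le j<k$. This adds $1$ to $o_k$ and changes no other coordinate of $v_0,\dots,v_k$. By Lemma \ref{lem:score}(i),
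\[
(\mF_k)_{kk}\le\frac{2}{\delta^2}\sum_{j\le k}E\frac{|d_j|^2}{t^2}\le\frac{4G^2}{\delta^2(C^2-1)}\le\delta^2 .
\]

\medskip\noindent\emph{Step 2. If there is a solution, then}
\begin{equation}\label{eq:yes}
\cE_\infty\le\delta^2+12B\sqrt{H_p}.
\end{equation}
Here $H_p$ is the entropy of one mode, in nats, and $B\ge1$ is a constant bounding $E[|\beta_k|^2\,|\,\mathrm{modes}]$. Such a $B$ can be computed from the coefficient tables and does not depend on $p$.

Write $Y_k=(y_0,\dots,y_k)$, with $Y_{-1}$ empty, and let $h$ denote differential entropy. The input $e_{k+1}$ is independent of $(\beta_k,Y_k,\mathrm{modes})$, so
\[
I_k\triangleq I(\beta_k;y_{k+1}|Y_k)=h(y_{k+1}|Y_k)-h(e_0).
\]
Let $I_k^\circ$ be the same quantity conditioned also on all modes. The block $Y_m$ depends on at most $m+9$ modes. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{k=-1}^{m-1}(I_k-I_k^\circ)=I(Y_m;\mathrm{modes})\le(m+9)H_p .
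\end{equation}

Let $\omega$ be a solution. Suppose that the times $1,\dots,k$ contain the pattern $0\omega0$ in Example 1, or a run with word $\omega$ in Example 2. Iterate $e_j=y_j+\beta_{j-1}$ through this pattern. The unknown starting input enters the result with the factor $c^T\mN_\omega b=0$. Continuing to time $k$, we find that $\beta_k$ is a function of $Y_k$ and the modes.

Such mode sequences contribute zero to $I_k^\circ$. For any other mode sequence the conditional information is at most $B/2$, by the Gaussian maximum entropy bound. The probability that the pattern has occurred tends to $1$, so $I_k^\circ\to0$. By (\ref{eq:chain}), $\liminf I_k\le H_p$.

Given $Y_k$, let $\beta'$ be a conditionally independent copy of $\beta_k$, and let $T=|\beta_k-\beta'|^2/8$. The squared Hellinger distance between $N(\beta_k,\mI)$ and $N(\beta',\mI)$ is $2(1-\exp(-T))$. Squared Hellinger distance is at most relative entropy. The triangle inequality through the law of $y_{k+1}$ given $Y_k$ therefore gives
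\[
E[1-\exp(-T)]\le2I_k .
\]
Also $E|\beta_k|^4\le3B^2$, so $\|1+T\|_2\le2B$. From $T\le(1+T)(1-\exp(-T))$ and the Cauchy-Schwarz inequality,
\[
E\big|\beta_k-E[\beta_k|Y_k]\big|^2=4ET\le8B\sqrt{2I_k}\le12B\sqrt{I_k}.
\]
The estimator $(x_k+o_k)-E[\beta_k^{(1)}|Y_k]$ uses only the measurements. Hence $\cE_k\le\delta^2+12B\sqrt{I_k}$, and (\ref{eq:yes}) follows.

\medskip\noindent\emph{Step 3.} We may assume that $\varepsilon$ is rational. Given an instance, choose $\delta$ with $\delta^2\le\varepsilon/2$. Then choose $p$ satisfying (\ref{eq:par}), $qp\le\varepsilon$ and $12B\sqrt{H_p}<\varepsilon/2$. These choices are effective, because $H_p\to0$ as $p\to0$. If there is no solution, (\ref{eq:Jup}) and (\ref{eq:no}) give (A). If there is one, (\ref{eq:yes}) gives (B). An algorithm separating (A) from (B) would thus decide the correspondence problem. \qed

\subsection{Proof of Corollaries \ref{cor:any} and \ref{cor:sens}}\label{pf:cor}

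Suppose that the algorithm of Corollary \ref{cor:any} prints a number greater than $\varepsilon$ for every model satisfying (A). Given an instance, run it on the model of Step 3, in parallel with an exhaustive search for a solution. If there is no solution, a number greater than $\varepsilon$ appears. If there is one, no such number appears and the search succeeds. This decides the correspondence problem, a contradiction.

For Corollary \ref{cor:sens}, take $\delta^2\le\varepsilon/(2\nu)$ in Step 3. Using $\nu$ independent sensors multiplies $\mF_k$ by $\nu$. Without a solution, their PCRB is at least $1/(1+\nu\delta^2)\ge1-\varepsilon$. With a solution, one sensor satisfies (B). \qed

\subsection{Proof of Theorem \ref{thm:np}}\label{pf:np}

The bounded Post correspondence problem asks whether some nonempty sequence of at most $k+1$ of the given pairs has equal concatenations, with $k$ in unary. It is NP-complete \cite[problem SR11]{GJ}, and a block code reduces its alphabet to $\{1,2\}$. By trying each pair as $(\phi_0,\psi_0)$, it suffices to decide whether a modified instance has a solution of length at most $k$.

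Use Example 1 with $G$ of polynomial bit length, $p=1/(6qG^2)$ and $\delta=(p/2)^{k+2}$. The model can be written down in polynomial time. If there is no solution of length at most $k$, then (\ref{eq:Jup}) and (\ref{eq:no}) give $P_k\ge1/2$.

Now let $\omega$ be such a solution. With probability at least $p^{k+2}$, the string $s_{-1},\dots,s_k$ ends in $0\omega0$. On this event $\beta_k^{(1)}$ equals a fixed linear function $\ell(y_{k-|\omega|},\dots,y_k)$, because $\mN_0\mN_\omega\mN_0=0$. So $R=o_k-\ell(y_{k-|\omega|},\dots,y_k)$ equals $\delta e_k'$ there, and the density of $R$ at $0$ is at least $p^{k+2}/(\delta\sqrt{2\pi})$.

For every $u$ with $u_k=1$, the derivative of $R$ along $U$ is $1$. Lemma \ref{lem:score}(ii) and (\ref{eq:J}) give
\[
J_k\ge\frac{2p^{2k+4}}{\pi\delta^2}\ge4^{k+1}.
\]
Distinguishing the two cases in polynomial time would therefore give $\mathrm P=\mathrm{NP}$. \qed

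\subsection{Proof of Proposition \ref{prop:scalar}}\label{pf:scalar}

The case $\mH=0$ is trivial, so we rescale to $\mH=1$. Put
\[
\zeta_k=z_k-az_{k-1}=w_{k-1}+v_k-av_{k-1},\qquad \zeta_i^j=(\zeta_i,\dots,\zeta_j).
\]
Since $|a|<1$, the infinite pasts of $z$ and $\zeta$ determine each other. By stationarity and martingale convergence, $\cE_\infty$ is the optimal error for estimating $x_L$ from $\zeta_{-\infty}^L$. The optimal error from $\zeta_1^L$ is computable, in the same way as $\cE_k$. We show how to choose $L$ so that the two are close.

The first step is a chain rule argument of the kind used in \cite{SKLV}. Let $L\ge l+2$. The blocks $\zeta_{-\infty}^0$ and $\zeta_{l+2}^L$ are independent, and $(w_0,\dots,w_l)$ is independent of these blocks and $\{v_k\}$ jointly. Therefore
\begin{align*}
I(\zeta_{-\infty}^0;\zeta_1^L)&=I(\zeta_{-\infty}^0;\zeta_1^{l+1}\,|\,\zeta_{l+2}^L)\\
&\le h(\zeta_1^{l+1})-h(w_0,\dots,w_l)\le B\triangleq\tfrac{l+1}{2}\ln\Var\zeta_0 .
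\end{align*}
The left side is the sum over $1\le j\le L$ of $h(\zeta_j|\zeta_1^{j-1})-h(\zeta_j|\zeta_{-\infty}^{j-1})$. By stationarity these terms are nonincreasing, so for $T<L$ the last $T$ of them sum to at most $TB/L$. With
\[
Y=\zeta_{L-T+1}^L,\qquad X=\zeta_{-\infty}^{L-T},\qquad X'=\zeta_1^{L-T},
\]
this says that $I(Y;X|X')\le TB/L$. Let $E'$ refer to the law that keeps the distributions of $X$ and of $(Y,X')$, but makes $Y$ and $X$ conditionally independent given $X'$. By Pinsker's inequality, its $L^1$ distance from the true law is at most $\eta=\sqrt{2TB/L}$.

Let $W=(w_{L-T},\dots,w_{L-1})$ and $\gamma=(a^{T-1},\dots,a,1)$, so that $x_L=\gamma\cdot W+a^Tx_{L-T}$. For $0<t\le1/|\gamma|$ put
\[
Z=\exp(t\gamma\cdot W-t^2|\gamma|^2/2),\qquad r=E[Z|Y,X],\qquad r'=E[Z|Y,X'].
\]
The vector $W$ is standard Gaussian and independent of $(Y-W,X)$. So for bounded $\varphi(Y,X)$,
\[
E[\varphi r]=E\,\varphi(Y+t\gamma,X),\qquad E'[\varphi r']=E'\varphi(Y+t\gamma,X).
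\]
For the second identity, first average $\varphi$ over $X$ given $X'$. Take $\varphi=\sgn(r-r')$. Since $E'r'^2=Er'^2\le EZ^2<3$, the Cauchy-Schwarz inequality gives
\[
E|r-r'|=\big(E[\varphi r]-E'[\varphi r']\big)+\big(E'[\varphi r']-E[\varphi r']\big)\le\eta+\sqrt{6\eta}.
\]
Moreover, $\|Z-1-t\gamma\cdot W\|_2\le t^2|\gamma|^2$. Hence $D=E[\gamma\cdot W|Y,X]-E[\gamma\cdot W|Y,X']$ satisfies
\[
\|D\|_1\le\frac{\eta+\sqrt{6\eta}}{t}+t|\gamma|^2,\qquad \|D\|_4\le3|\gamma|,\qquad \|D\|_2\le\|D\|_1^{1/3}\|D\|_4^{2/3}.
\]
The two optimal errors differ by
\[
\big\|E[x_L|Y,X]-E[x_L|Y,X']\big\|_2^2\le\Big(\|D\|_2+\frac{|a|^T}{\sqrt{1-a^2}}\Big)^2 .
\]
Choosing first $T$, then $t$, then $L$ makes this smaller than any requested tolerance, and all three choices are effective. \qed

\subsection{Proof of Theorem \ref{thm:unc}}\label{pf:unc}

We use Example 3. The symbol $\lesssim$ hides constants that depend only on the fixed noise.

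\medskip\noindent\emph{Step 1. Regularity and part (i).}
Fix the modes, and extend $u$ by zero to all times. We find increments $\dot e,\dot\theta$ of the inputs that shift $g$ by $u$. Outside runs and exits, take $\dot e_j=u_j$. For a run without an exit, take $\dot\theta=0$. For a run with an exit, solve (\ref{eq:res}) for $\dot\theta$ with $u$ in place of $g$, which is possible since $f(\omega)\ne0$. In both cases put
\[
\dot e_{I_1}=u_{I_1}+\mM_{\alpha_1}b\dot\theta,\qquad \dot e_{I_j}=u_{I_j}+\mM_{\alpha_j}\dot e_{I_{j-1}}.
\]
Every shift is attained, so the noise is regular.

The matrices have norm at most $1/2$. Hence $\sum_j|\dot e_{I_j}|^2\lesssim\sum_j|u_{I_j}|^2+\dot\theta^2$, and at an exit $t$,
\[
|f(\omega)\dot\theta|\lesssim\bar u_t\triangleq\sum_{r\ge0}2^{-r/5}|u_{t-r}|.
\]
Young's inequality gives $\sum_t\bar u_t^2\lesssim|u|^2$. A given time is the exit of a run with word $\omega$ with probability at most $p^{5|\omega|}$. By (W2),
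\[
\sum_\omega\frac{p^{5|\omega|}}{f(\omega)^2}\le\sum_{i\in\cK}4^{-i}+\sum_{m\ge1}\big(|\Sigma|p^5\kappa^{-2}\big)^m<\infty .
\]
Lemma \ref{lem:score}(i) now gives a constant $K$ with
\begin{equation}\label{eq:K}
\|S\|_2^2\le\|S^\circ\|_2^2\le K|u|^2 .
\end{equation}
Together with (\ref{eq:Jup}), this proves (i).

We also need a bound on conditional variances. Let $\sigma=|f(\omega)|$ if $k$ is the exit of a run with word $\omega$, and let $\sigma=1$ otherwise. An increment of norm $\lesssim1/\sigma$ adds $1$ to $g_k$ and fixes all earlier $g_j$: use the increment above if $k$ is an exit, and change $e_k$ alone if it is not. By Lemma \ref{lem:score}(i), every affine form $R$ in $v_0,\dots,v_k$ with coefficient $1$ on $v_k$ satisfies
\begin{equation}\label{eq:anti}
\Pr(|R|\le r\,|\,\mathrm{modes})\lesssim r/\sigma\qquad(r>0).
\end{equation}

\medskip\noindent\emph{Step 2. A halting computation can be recognized from the noise.}
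Fix $i\in\cK$. Write $m=m_i$, $N=5m+1$ and $f=f(\omega_i)=2^ip^{(N-1)/2}$. Fix a sign and a time $k\ge N$. Let $\cW$ be the event that $k$ is an exit, with this sign, of a run with word $\omega_i$. Then
\[
p^N/2\le\Pr(\cW)=p^N(1-|\Sigma|p^5)\le p^N .
\]
In this step $v,g,s$ denote the restrictions to the times $k-N+1,\dots,k$. On $\cW$, the vector $s$ equals a fixed pattern $s^*$ of nonblank modes. Let $R$ be the left side of (\ref{eq:res}) for this pattern, with $t=k$ and with $v-\Lambda s^*$ in place of $g$. It is a fixed affine form in $v$, and $R=\pm f\theta$ on $\cW$. Define
\[
\cA=\big\{|v-\Lambda s^*|\le\Lambda\sqrt N/6,\ \ |R|\le mf\big\}.
\]
This event depends only on $v$. We claim that, for a constant $C_1$,
\begin{equation}\label{eq:det}
\Pr(\cA\triangle\cW)\le\eta\Pr(\cW),\qquad \eta=m^{-2}+C_1m2^ip^{N/16}.
\end{equation}

Given the modes, $g$ is a banded linear function of the inputs with bounded coefficients. So its covariance is at most $C_0\mI$, with $C_0$ independent of $N$ and $\Lambda$. Let $\cB=\{|g|>\Lambda\sqrt N/6\}$. Markov's inequality for $\exp(|g|^2/(4C_0))$ gives
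\[
\Pr(\cB)\le2^{N/2}\exp\big(-\Lambda^2N/(144C_0)\big)\le p^{2N},
\]
where we now fix $\Lambda$ large enough for the last inequality. By Chebyshev's inequality for $\theta$,
\[
\Pr(\cW\setminus\cA)\le p^{2N}+m^{-2}\Pr(\cW).
\]

On $\cA\setminus\cB$ we have $|s-s^*|^2\le N/9$. Since the modes are integers, this implies the event $\cD$ that $s$ and $s^*$ differ in at most $N/8$ places. As $p\le2^{-8}$,
\[
\Pr(\cD)\le2^Np^{7N/8}\le p^{3N/4}.
\]
It remains to bound the probability of $(\cD\setminus\cW)\cap\{|R|\le mf\}$. We may assume that $m$ exceeds the constant in (W1), since smaller $m$ are covered by enlarging $C_1$. There are then four cases.
\begin{enumerate}
\item The time $k$ is not the exit of a run with any of the words $\omega_j$. The integral of $\sigma^{-4}$ over this event is at most $1+\sum_{r\ge1}(|\Sigma|p^5\kappa^{-4})^r\le2$. By (\ref{eq:anti}) and H\"older's inequality, the contribution is $\lesssim mf\Pr(\cD)^{3/4}\lesssim m2^ip^{17N/16}$.
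\item It is the exit for a word $\omega_j$ with $m_j\le m/4$. Then $\sigma\ge p^{N/8}$. By (\ref{eq:anti}), the contribution is $\lesssim mfp^{-N/8}\Pr(\cD)\lesssim m2^ip^{9N/8}$.
\item It is the exit for a word $\omega_j$ with $m_j\ge4m$. Then $4m$ adjacent frames end at time $k-1$. This has probability $(|\Sigma|p^5)^{4m}\le p^{2N}$.
\item It is the exit for $\omega_i$ with the opposite sign. Given such modes, $R$ is a constant plus $\mp2c^Te_{I_m}\pm f\theta$, so its variance is at least $4|c|^2>0$. The contribution is $\lesssim mfp^N\lesssim m2^ip^{3N/2}$.
\end{enumerate}
Adding these bounds proves (\ref{eq:det}).

\medskip\noindent\emph{Step 3. The score is large on $\cA$.}
Let $u$ attain the minimum in (\ref{eq:J}). The norm of $\Gamma_k$ is at most $(1-|a|)^{-2}$, and $J_k\le1+K$. Therefore
\begin{equation}\label{eq:u}
|u|^2\le(1+K)/(1-|a|)^2 .
\end{equation}
By (\ref{eq:K}), $\|S^\circ\|_2\le C_2$ for a constant $C_2$ depending only on $K$ and $a$.

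By (\ref{eq:res}), the derivatives of $R$ along $u$ for the two signs have average $u_k=1$. Choose the sign for which the derivative is at least $1$. Given any modes in $\cW$, the pair $(S^\circ,R)$ is centered Gaussian, $R$ has variance $f^2$, and their covariance is this derivative. Hence
\[
E[S^\circ1_{\cW}\sgn R]\ge\sqrt{2/\pi}\,\Pr(\cW)/f .
\]
Since $\cA$ and $R$ depend only on the noise, Lemma \ref{lem:score}(i) and (\ref{eq:det}) give
\[
E[S1_{\cA}\sgn R]=E[S^\circ1_{\cA}\sgn R]\ge\sqrt{2/\pi}\,\Pr(\cW)/f-C_2\sqrt{\eta\Pr(\cW)} .
\]
Suppose that $\eta\le1$. Then $\Pr(\cA)\le2\Pr(\cW)$, so the left side is at most $\|S1_{\cA}\|_2\sqrt{2\Pr(\cW)}$. Since $\Pr(\cW)/f^2\ge p4^{-i}/2$, we obtain
\begin{equation}\label{eq:big}
\|S1_{\cA}\|_2\ge\tfrac13\sqrt p\,2^{-i}-C_2\sqrt\eta .
\end{equation}

\medskip\noindent\emph{Step 4. Deciding the halting problem from $P_\infty$.}
Fix $L$, take $k\ge\max\{L,N\}$, and let $S'$ be as in Lemma \ref{lem:score}(iii). It is a conditional expectation of the Gaussian score of a block of length $L+1$. That block has finitely many possible conditional covariance matrices, all rational and nonsingular. By Jensen's inequality and (\ref{eq:u}), $\|S'\|_4\le B_L$ for a number $B_L$ computable from $L$. When $\eta\le1$, Lemma \ref{lem:score}(iii), (\ref{eq:big}) and H\"older's inequality give, with $J_\infty=1/P_\infty$,
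\[
\sqrt{J_\infty-J_L}\ \ge\ \|(S-S')1_{\cA}\|_2\ \ge\ \tfrac13\sqrt p\,2^{-i}-C_2\sqrt\eta-B_L(2p^N)^{1/4}.
\]
For fixed $i$ and $L$, the last two terms are explicit functions of $m$ that tend to zero. So there is a computable function $m_*(i,L)$ such that
\begin{equation}\label{eq:key}
i\in\cK\ \text{ and }\ m_i\ge m_*(i,L)\quad\Longrightarrow\quad J_\infty-J_L\ge p\,4^{-i}/16 .
\end{equation}

Suppose that $P_\infty$ is available to any accuracy. Given $i$, search for an $L$ with $J_\infty-J_L<p4^{-i}/16$. The search ends, because the $J_L$ are computable and converge to $J_\infty$. By (\ref{eq:key}) and (W1), if machine $i$ halts at all, it does so within $m_*(i,L)$ steps. Running it for that many steps decides whether $i\in\cK$.

Conversely, $P_\infty$ is the limit of a computable monotone sequence, so it is computable from $\cK$. This proves (ii). \qed

\end{document}
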